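# Optimal Exponents for Eliciting a Panel's Median Threshold with a Fixed Number of Labels per Expert

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooperative inverse decision theory (CIDT) learns a decision threshold from classifications and allows experts to teach instead of classifying honestly. We determine how much teaching can help when experts disagree. A panel of $n$ individually noiseless experts holds thresholds on a grid of size between $n$ and a fixed power of $n$. Each expert gives at most $r$ binary labels, for fixed $r$, in an order chosen by the learner. The target is the panel's own median. Up to logarithmic factors, the minimax rank error is $n^{2^{-r}}$ when experts classify honestly and $n^{2^{-r-1}+1/(8(2^r-1))}$ when they may follow any agreed policy. In particular, one cooperative label per expert gives error $n^{3/8}$, below the $\sqrt n$ of earlier methods. For every $r$, cooperation gains a polynomial factor, but gains less than one more honest label per expert.

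## 1 INTRODUCTION

A decision-support system is often calibrated by several experts who disagree about the costs of false positives and false negatives. Each expert then has a personal decision threshold, and the natural compromise is the median [Black, 1948]. Cooperative inverse decision theory [Robertson et al., 2023] treats such a group as one expert with a random threshold. Under a margin condition with exponent $\gamma$, its algorithm approaches the rate $T^{-1/(2\gamma)}$ with $T$ labels. Its authors also suggest that uncertain preferences can make optimal teaching differ from honest classification, which they call a description-experience gap.

That work leaves open whether disagreement alone creates such a gap for an optimally designed learner, and how large it can be. We answer both questions for a finite panel of noiseless experts, each of whom gives a fixed number of labels. Our contributions follow, with rates stated up to logarithmic factors.

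1. **Teaching Beats Sampling.** With one label per expert, a cooperative panel finds its median to within $n^{3/8}$ ranks. Under a margin condition, the threshold error is $n^{-5/(8\gamma)}$.
2. **Optimal Exponents.** For every fixed label budget, we prove matching upper and lower bounds on rank error for both honest and cooperative panels. The lower bounds allow any adaptive interleaving of the experts' labels.
3. **The Size of the Gap.** A cooperative panel with $r$ labels per expert is polynomially better than an honest panel with $r$ labels, and polynomially worse than an honest panel with $r+1$.

## 2 RELATED WORK

CIDT specializes cooperative inverse reinforcement learning [Hadfield-Menell et al., 2016]. When every label comes from an independently drawn expert, median elicitation is noisy binary search [Karp and Kleinberg, 2007, Gretta and Price, 2024]. There, as in one-bit mean estimation [Lau and Scarlett, 2026], the target is a population parameter and sampling error is unavoidable. Our target is the median of the participants themselves, so that obstruction does not apply.

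The closest work estimates an empirical median on a grid of size $N$ from one threshold query per participant. For adversarial sequences, Meister and Nietert [2021] introduced the problem, and the algorithm of Okoroafor et al. [2023] gives rank error $O(n^{2/3}\log^{1/3}N)$. When the learner chooses the order, Aamand et al. [2025] obtain $O(\sqrt{n\log N})$, even under local privacy with a constant privacy parameter. Their matching lower bound is for private protocols. We know of no earlier one-bit protocol with exponent below $1/2$, and no earlier determination of either exponent for general $r$.

Our honest protocol adapts two known ideas: bracketing the median by sampling [Floyd and Rivest, 1975], and taking a square root of the uncertainty in each pass over a random-order stream [Guha and McGregor, 2009]. Streaming lower bounds [Chakrabarti et al., 2008] rely on limited memory, which we do not assume. Fragile complexity [Afshani et al., 2019] also limits the work per element, but counts comparisons between elements. Assigning each participant a random dyadic scale is familiar from private range queries [Cormode et al., 2019]. The last step of our lower bound is a coordinate flip in the style of Assouad [1983].

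## 3 LEARNING A PANEL'S PREFERENCE FROM ITS DECISIONS

Expert $i\in\{1,\dots,n\}$ has threshold $\theta_i/N$, where $\theta_i\in\{1,\dots,N\}$. Shown an example with positive likelihood $x/N$, her honest classification is $\mathbb I(\theta_i\le x)$. We call this her *label at $x$*. The thresholds are arbitrary and may coincide. Put

$$F(x)=\#\{i:\theta_i\le x\},\qquad \operatorname{err}(x)=\max\{0,\;F(x-1)-n/2,\;n/2-F(x)\}.$$

The *rank error* $\operatorname{err}(x)$ vanishes exactly when $x$ is a median of the panel.

**Definition 3.1.** A *cooperative $r$-label protocol* repeatedly selects an expert $i$ and a set $Q$, and observes $\mathbb I(\theta_i\in Q)$. Its choices may be adaptive and random. It selects each expert at most $r$ times, and then outputs $\hat x\in\{1,\dots,N\}$. The protocol is *honest* if every $Q$ has the form $\{\theta:\theta\le x\}$.

Cooperative protocols are the joint policies of the CIDT game in which each expert knows her own threshold, the transcript, and a shared random seed. Such a policy specifies, at each step, the thresholds for which the selected expert answers 1. Private randomness can be included in the seed.

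## 4 COOPERATIVE ELICITATION FROM A PANEL

### 4.1 Performance Guarantees

Define

$$e_H(r)=\frac1{2^r},\qquad e_C(r)=\frac1{2^{r+1}}+\frac1{8(2^r-1)}.$$

In the next two theorems, $r,K\ge1$ are fixed, $n\le N\le n^K$, $n$ is sufficiently large, and $C$ depends only on $r$ and $K$.

**Theorem 4.1.** *There is an honest $r$-label protocol that, on every panel, has rank error at most $n^{e_H(r)}(\log n)^C$ with probability at least $1-1/n$. There is a cooperative $r$-label protocol with the same guarantee and exponent $e_C(r)$.*

**Theorem 4.2.** *Every honest $r$-label protocol has, on some panel, rank error at least $n^{e_H(r)}(\log n)^{-C}$ with probability at least $1/300$. The same holds for every cooperative $r$-label protocol with exponent $e_C(r)$.*

| Labels per expert | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Honest | 1/2 | 1/4 | 1/8 | 1/16 |
| Cooperative | 3/8 | 1/6 | 9/112 | 19/480 |

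Table 1: Optimal rank-error exponents. For every $r$, $e_H(r+1)<e_C(r)<e_H(r)$.

These results also apply to the CIDT loss $|\tau^R-\tau^*|$, where $\tau^R$ is the learned threshold. For real thresholds $\tau_{(1)}\le\dots\le\tau_{(n)}$ in $(0,1]$, let $m=\lceil n/2\rceil$ and $\tau^*=\tau_{(m)}$. The panel has *margin $(\gamma,\kappa)$* if

$$|\tau_{(k)}-\tau^*|\le \kappa\big((|k-m|+\log n)/n\big)^{1/\gamma}\quad\text{for all }k.$$

**Corollary 4.3.** *Fix $r$, $\gamma\ge1$ and $\kappa$. Let $e=e_H(r)$ for honest protocols and $e=e_C(r)$ for cooperative ones. On panels with margin $(\gamma,\kappa)$, loss $n^{-(1-e)/\gamma}(\log n)^{O(1)}$ is attainable with probability $1-1/n$. If $\gamma=1$ and $\kappa$ is sufficiently large, every protocol of the given kind has loss at least $n^{-(1-e)}(\log n)^{-O(1)}$, with probability at least $1/300$, on some such panel.*

The next two subsections outline the arguments, ignoring logarithms. Complete proofs are in the appendix.

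### 4.2 Implementation

Suppose first that $r=1$. A sequential search can arrange for most experts to label examples within $\sqrt n$ ranks of the median. What remains unknown is how many experts lie between those examples and a proposed answer. Honest labels measure this as a difference of two frequencies near $1/2$, which is noisy.

A cooperative panel instead reserves a fraction $\rho$ of its members. They answer 1 only if their threshold lies in the short interval of interest. This measures the missing count with variance $\sqrt n/\rho$. Losing their ordinary votes adds variance $\rho n$. The choice $\rho=n^{-1/4}$ gives error $n^{3/8}$.

With more labels, the reserve can be made cheaper. Set

$$s=n^{2^{-r}},\quad \rho=n^{-1/(4(2^r-1))},\quad \delta=\sqrt{s/\rho}=n^{e_C(r)},\quad Z=s/\rho^2,$$

and define $D_0(\eta)=n$ and $D_j(\eta)=\eta\sqrt{D_{j-1}(\eta)}$. Then $D_j(\eta)=\eta^{2-2^{1-j}}n^{2^{-j}}$. Since $\rho^{4-2^{2-r}}s=1$,

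$$\rho^4s\le1\le\rho^2s,\qquad D_{r-1}(\rho)=Z,\qquad \rho Z=\delta^2.\tag{1}$$

The first label splits off a group containing only a fraction $\rho$ of the experts near the median. After $j$ labels, only about $D_j(\rho)$ of its members have been placed on the wrong side. Taking the reserve from this group costs variance $\rho D_{r-1}(\rho)$, while counting a short interval costs $s/\rho$. By (1), both equal $\delta^2$.

### 4.3 Limits of the Description-Experience Gap

The lower bound follows an expert of a fixed central rank. Her *depth* is the amount of threshold space consistent with her answers on the smaller side of her true threshold. While typical depths are $D$, the median is uncertain by $\sqrt D$ ranks. One more label therefore reduces her depth to $a$ with probability at most about $a/\sqrt D$, whenever it is requested.

This gives the same recursion $D_j(\eta)$ as the protocol. It implies that a small change in the density of experts near the output shifts the correct answer while remaining almost invisible in the transcript.

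## 5 LIMITATIONS

The results are asymptotic for fixed $r$. We do not optimize logarithmic factors or run experiments. Experts must be individually addressable and noiseless, and cooperative experts must follow an agreed policy even if they dislike the median. The cooperative questions can be complicated, although for $r=1$ they are only intervals. Our rates concern the panel's median, and do not apply to the median of a larger population from which it was drawn. For threshold distance, we prove optimality only at $\gamma=1$.

## 6 CONCLUSIONS

For a panel with a fixed label budget per expert, disagreement creates a polynomial description-experience gap that no learner can remove. The gap is also limited: one additional honest label from each expert outperforms every teaching policy in the worst case.

## A PROOFS

We write $X\lesssim Y$ for $X\le C(\log n)^CY$, with $C$ depending only on $r$ and $K$, and $X\approx Y$ for $X\lesssim Y\lesssim X$. "With high probability" (w.h.p.) means with failure probability at most $n^{-c}$, where $c$ can be made as large as needed by enlarging constants. We may thus intersect polynomially many such events and ignore their failure in expectations of polynomially bounded variables. Let $\Lambda=C_0\log n$ for a large constant $C_0$.

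We use three standard facts.

* **(F1)** A sum of independent variables bounded by 1, with total variance $v$, is w.h.p. within $C(\sqrt{v\log n}+\log n)$ of its mean (Bernstein's inequality).
* **(F2)** Let $Y$ be a sum of adapted $[0,1]$-valued variables, and $\bar Y$ the sum of their conditional means. Then w.h.p. $1+Y\approx1+\bar Y$. This follows from Markov's inequality, because $e^{Y-(e-1)\bar Y}$ and $e^{(1-1/e)\bar Y-Y}$ have mean at most 1.
* **(F3)** A sum of independent Bernoulli variables with variance $v$ takes no value with probability above $1/(2\sqrt v)$ [Baillon et al., 2016].

### A.1 Proof of Theorem 4.1

**The search.** A *cut* is an integer in $[0,N]$. A *window of level $\Delta$* is a nonempty interval $[\ell,u]$ of cuts such that $F<n/2$ to its left, $F>n/2$ to its right, and $|F-n/2|\le6\Delta$ on it. An expert is *inside* it if $\ell<\theta_i\le u$. At most $12\Delta$ experts are inside, and $\operatorname{err}(\max(\ell,1))\le6\Delta$. We start with $[0,N]$ at level $n$.

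Suppose we can *call* for estimates $\hat F(x)$ with error at most $\Delta'$ on the current window. Binary search finds $\ell'\in[\ell,u+1]$ such that

* $\ell'=\ell$ or $\hat F(\ell'-1)<n/2-2\Delta'$, and
* $\ell'=u+1$ or $\hat F(\ell')\ge n/2-2\Delta'$.

Find $u'$ symmetrically, using $n/2+2\Delta'$. If $\ell'>u'$, then $\ell'$ is an exact median and we stop. Otherwise $[\ell',u']$ is a window of level $\Delta'/2$. Except in one final search, we take $\Delta'=\Delta$, so levels halve. By adding dummy calls, we make exactly $q=2\lceil\log_2(N+2)\rceil$ calls per level.

An expert's *guess* $y_i$ is her latest label, initially 0. It is *unsafe* if it differs from $\mathbb I(\theta_i\le x)$ for some $x$ in the current window. For a group $G$, let $F_G(x)=\#\{i\in G:\theta_i\le x\}$. The group is *$\eta$-thin* if $F_G(x')-F_G(x)\lesssim1+\eta(F(x')-F(x))$ for all $x\le x'$ in the window. Every group is 1-thin.

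**Lemma A.1 (one pass).** *Suppose an $\eta$-thin group has at most $U$ unsafe guesses, where $U\ge1$ is known. With one more honest label per member, w.h.p. we can estimate $F_G$ within $\Delta/2$ at all remaining calls of level $\Delta\ge\Lambda^2\sqrt U$, and then have $\lesssim1+\eta\sqrt U$ unsafe guesses.*

*Proof.* Assign members independently to blocks. Each of these calls has a block, with probability $\phi=\Lambda(U+\Delta)/\Delta^2$ at level $\Delta$. These probabilities sum to at most $q\Lambda(2\Lambda^{-4}+2\Lambda^{-2})\le1/2$. The other members form the *closing block*.

At a call for $x$, ask its block for labels at $x$. Using the guesses from the start of the pass, return

$$\sum_{i\in G}y_i+\frac1\phi\sum_{i\in\text{block}}\big(\mathbb I(\theta_i\le x)-y_i\big).$$

For each $x$ in the initial window, at most $U$ members have a nonzero summand. By (F1), simultaneously for all such $x$, the error is at most $C(\sqrt{U\log n/\phi}+\log n/\phi)\le\Delta/2$. When the level drops below $\Lambda^2\sqrt U$, ask the closing block for labels at the right end of the window.

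A label given at level $\Delta$ can later be unsafe only if the expert is inside the level-$\Delta$ window. Apply (F1) to all intervals. A call block leaves $\lesssim1+\eta\phi\Delta\lesssim1+\eta U/\Delta$ unsafe guesses, and the closing block leaves $\lesssim1+\eta\sqrt U$. There are $O(\log^2n)$ blocks. ∎

**The honest protocol.** Run $r$ passes on the whole panel, starting with $U=n$. Pass $j$ uses $U\approx D_{j-1}(1)$, so the last ends at level $\approx s$. This proves the honest bound.

**The cooperative protocol.** The bounds $U$, and hence the schedules of all passes, are fixed in advance. We draw the block assignments for every expert, group and pass at the outset. Steps 1–3 assume $r\ge2$.

*Step 1: split the panel.* The dyadic intervals of generation $g$ are the sets $((k-1)2^g,k2^g]$. Give expert $i$ an independent uniform generation $g_i\in\{0,\dots,\lceil\log_2N\rceil\}$. Mark each interval of that generation for her independently with probability $\rho$. Let $H_i$ be the union of her marked intervals.

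Run the first pass on the whole panel, with one change. If $[\ell,u]$ is the window when the pass closes, ask each member of the closing block whether

$$\theta_i\le\ell\quad\text{or}\quad\theta_i\in(\ell,u]\cap H_i.$$

Let $A$ be those who answer yes to this question, and $B$ all other experts. An inside expert joins $A$ exactly when she is in the closing block and $\theta_i\in H_i$. These events are independent across experts and have a known probability $\rho'\in[\rho/2,\rho]$. By (F1) over all intervals, for $\ell\le x\le x'\le u$,

$$\big|F_A(x')-F_A(x)-\rho'(F(x')-F(x))\big|\lesssim1+\sqrt{\rho(F(x')-F(x))}.\tag{2}$$

Thus $A$ is $\rho$-thin. In the closing block only inside experts can be unsafe. Hence $A$ has $\lesssim D_1(\rho)$ unsafe guesses and $B$ has $\lesssim D_1(1)$.

Continue the search, running passes $2,\dots,r$ separately on $A$ and $B$ and adding their estimates. Let $[\ell^*,u^*]$ be the first window of level at most $Z$. Up to logarithmic factors, pass $r$ spans levels $Z/\rho$ to $\sqrt Z$ for $A$, and $s^2$ to $s$ for $B$. Since $Z=s/\rho^2\le\rho s^2$, both groups are in pass $r$ at this window. Stop the pass of $A$ here.

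*Step 2: form a reserve.* Partition $A$ into three sets:

* $A_0$, those who have given $r$ labels;
* $A_1$, the remaining members of the closing block of pass $r-1$;
* $A_2$, all others.

The proof of Lemma A.1 shows that $A_0$ has $\lesssim1$ unsafe guesses and $A_1$ has $\lesssim Z$. Every member of $A_1$ inside $[\ell^*,u^*]$ has guess 1.

Partition $(\ell^*,u^*]$ into dyadic *pieces*, at most two of each generation. *Reserve* $i\in A_1$ if a piece of generation $g_i$ is marked for her. If that generation has fewer than two pieces, add independent dummy marks, so that she always has two chances.

The run so far depends only on the block assignments, the generations, and the mark of the interval containing each expert's own threshold. Conditional on these, members of $A_1$ outside the window are reserved independently with probability $p=1-(1-\rho)^2$.

Ask all unreserved members of $A_1\cup A_2$ for labels at $u^*$. Estimate $F_A(u^*)$ by adding the latest labels of $A_0\cup A_2$ to

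$$\sum_{i\in A_1}y_i+\frac1{1-p}\sum_{\substack{i\in A_1\\ \text{unreserved}}}\big(\mathbb I(\theta_i\le u^*)-y_i\big),$$

where $y_i$ is the guess before this request. A summand in the second sum can be nonzero only for an unsafe member outside the window. By (F1) and (1), the error is $\lesssim1+\sqrt{\rho Z}\lesssim\delta$.

*Step 3: count intervals.* Give each expert an independent uniform serial number in $\{1,\dots,\lceil\Lambda^4\rceil\}$. The $j$th *count* concerns an interval $(x,x']\subseteq(\ell^*,u^*]$. It asks each reserved expert with serial number $j$ whether $\theta_i$ lies both in $(x,x']$ and in a piece of generation $g_i$.

Consider any expert whose threshold is in $(x,x']$ and in a piece of generation $g$. She supplies a yes exactly when $g_i=g$, her serial number is $j$, $\theta_i\in H_i$, and her block assignments qualify her for $A_1$. For fixed $g$ and $j$, these events are defined without reference to the run. They are independent across experts and have a known probability $\rho''\approx\rho$.

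Apply (F1) to all intervals, generations and serial numbers, and sum over the pieces. The number of yes answers divided by $\rho''$ estimates $F(x')-F(x)$ with error

$$\lesssim 1/\rho+\sqrt{(F(x')-F(x))/\rho}.\tag{3}$$

For $r=1$, replace Steps 1–3 as follows. Put each expert in $A$ independently with probability $\rho'=\rho$, reserve all of $A$, and let $B$ begin its only pass. Take $[\ell^*,u^*]=[0,N]$, which has level $Z=n$. Then $F_A(u^*)=|A|$ is known. A count asks members with the appropriate serial number whether $\theta_i\in(x,x']$. Both (2) and (3) hold by (F1).

*Step 4: finish.* For any $x\in[\ell^*,u^*]$, subtract $\rho'$ times a count of $(x,u^*]$ from the estimate of $F_A(u^*)$. By (1)–(3), this estimates $F_A(x)$ with error $\lesssim\delta$. Since $\delta/s\le\sqrt\rho$, this is accurate enough to continue the search until the last pass of $B$ ends, at level $\approx s$.

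Let block $b$ of that pass have probability $\phi_b$, level $\Delta_b$ and cut $x_b$. For every block, including the closing one, $\phi_b\Delta_b\lesssim1+s^2/\Delta_b\lesssim s$. For $x$ in the final window,

$$F_B(x)=\sum_{i\in B}y_i+\sum_bT_b(x),\qquad T_b(x)=\sum_{i\in b}\big(\mathbb I(\theta_i\le x)-\mathbb I(\theta_i\le x_b)\big),$$

where the $y_i$ are now the final labels.

If $\Delta_b>Z$, then $|T_b(x)|\lesssim1+s^2/Z=1+\rho^2s\lesssim\delta$ by (F1) and (1). We ignore these terms.

Otherwise $x_b\in[\ell^*,u^*]$. By (F1) over all intervals and by (2), $T_b(x)$ differs from $\phi_b(1-\rho')(F(x)-F(x_b))$ by $\lesssim\sqrt s$. One count estimates the latter quantity with error $\lesssim\phi_b(1/\rho+\sqrt{\Delta_b/\rho})\lesssim\delta$.

We can therefore estimate $F$ on the final window with error $\lesssim\delta$. One more search, with $\Delta'\approx\delta$, gives rank error $\lesssim\delta$. The protocol uses $O(\log^3n)$ counts, so there are enough serial numbers and nobody gives more than $r$ labels. ∎

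### A.2 The Depth of a Central Expert

Here thresholds are real numbers in $[0,n]$ and questions may be Borel sets. Let $\nu$ be a measure on $[0,n]$ with density in $[1,2]$, and write $|S|=\nu(S)$. Draw the thresholds independently from $\nu$ normalized. Fix a deterministic protocol, padded with empty questions so that every expert gives exactly $r$ labels. All bounds below are uniform in $\nu$ and the protocol.

Let $\mathcal F_t$ record the first $t$ answers. The *cell* $S_i^t$ is the set of thresholds consistent with expert $i$'s answers so far. Given $\mathcal F_t$, the thresholds are independent with laws $\nu(\cdot\mid S_i^t)$. Write $S_t$ for the cell of the expert asked next. Her question splits it into two *children*. Define

$$d(S,x)=\min\{|S\cap[0,x]|,\,|S\cap(x,n]|\},\qquad d^h(S,x)=d(S\cap[x-h,x+h],x),$$

$$M_t(x)=\mathbb E[F(x)\mid\mathcal F_t],\qquad V_t(x)=\sum_i\frac{d(S_i^t,x)}{|S_i^t|},\qquad \sigma_t(x)=\sqrt{1+V_t(x)}.$$

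The $i$th term of $V_t(x)$ is $\min(p_i,1-p_i)$, where $p_i=\mathbb P(\theta_i\le x\mid\mathcal F_t)$. Hence the conditional variance of $F(x)$ lies in $[V_t(x)/2,V_t(x)]$, and

$$|V_t(x)-V_t(x')|\le|M_t(x)-M_t(x')|.\tag{4}$$

**Lemma A.2.**

*(a) W.h.p., for all $t$ and $x<x'$, $\;1+x'-x\approx1+F(x')-F(x)\approx1+M_t(x')-M_t(x)$.*

*(b) $\mathbb E\sum_t1/|S_t|\le2^r$.*

*(c) W.h.p., for all integers $x$ and all $v\ge1$, $\;\sum_{t:V_t(x)\le v}d(S_t,x)/|S_t|\lesssim v$.*

*Proof.* For (a), apply (F1) to integer endpoints, both unconditionally and given $\mathcal F_t$, and then round.

For (b), fix all thresholds except $\theta_i$. Her possible cells before label $j$ partition $[0,n]$ into at most $2^{j-1}$ sets. The expected reciprocal mass of her cell is therefore at most $2^{j-1}/n$. Sum over $i$ and $j$.

For (c), each term $\min(p_i,1-p_i)$ is a supermartingale. Optional stopping at each of that expert's $r$ requests gives, for any stopping time $\tau$,

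$$\mathbb E\Big[\sum_{t\ge\tau}\frac{d(S_t,x)}{|S_t|}\,\Big|\,\mathcal F_\tau\Big]\le rV_\tau(x).$$

By waiting until $V_t(x)\le v$, we see that the expected remainder of the sum in (c), from any stopping time, is at most $rv$. Its terms are at most 1. Repeated use of Markov's inequality shows that it exceeds $k(2rv+1)$ with probability at most $2^{-k}$. Take a union bound over $x$ and dyadic $v\le n$. ∎

Let $X_k$ be the $k$th smallest threshold. If $S$ is its owner's cell after her $j$th label, put $d_j(k)=d(S,X_k)$ and $d_j^h(k)=d^h(S,X_k)$.

**Lemma A.3.** *Let $D,a,h\ge1$ and $|k-n/2|\le n^{2/3}$.*

*(i) For $1\le j\le r$, $\;\mathbb P\big(d_{j-1}(k)\ge D,\ d_j^h(k)\le a\big)\lesssim a/\sqrt D+a/h$.*

*(ii) For an honest protocol and $0\le j\le r$, $\;\mathbb P(d_j(k)\le a)\lesssim a/n^{2^{-j}}$.*

*Proof.* Let $F_{-i}$ be the count without expert $i$. Given $\mathcal F_t$, the probability that she has rank $k$ and $\theta_i\in E$ is

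$$\frac1{|S_i^t|}\int_{E\cap S_i^t}\mathbb P(F_{-i}(x)=k-1\mid\mathcal F_t)\,\nu(dx).\tag{5}$$

By (F3), the integrand is $O(1/\sigma_t(x))$. Call $x$ *live* if $|M_t(x)-k|\le\Lambda\sigma_t(x)$. By (F1), other points contribute negligibly to (5). In particular, w.h.p. $X_k$ is live at every time.

For live $x$ and $x'$, (4) gives $|\sigma_t(x)-\sigma_t(x')|\le\Lambda$. Let $\sigma_t$ be the infimum of $\sigma_t(x)$ over live points, rounded down to a power of two. Every live point then has $\sigma_t(x)\approx\sigma_t$. By Lemma A.2(a), w.h.p. the live set has diameter $\lesssim\sigma_t$.

Say that step $t$ has *type $(\sigma,D)$* if it requests a $j$th label, $\sigma_t=\sigma$, and some live $x\in S_t$ has $D\le d(S_t,x)<2D$. Such a step has $|S_t|\ge1$. Put

$$\pi(\sigma,D)=\mathbb E\sum_{t\text{ of type }(\sigma,D)}\frac1{|S_t|}.$$

Within an interval of length $h$, the points $x$ of a child $S'$ with $d^h(S',x)\le a$ have mass at most $2a$. Indeed, they lie in the first or last mass $a$ of $S'$ in that interval. Cover the live set by $\lesssim1+\sigma/h$ such intervals and use (5). Up to a negligible term,

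$$\mathbb P\big(D\le d_{j-1}(k)<2D,\ d_j^h(k)\le a\big)\lesssim\sum_\sigma\pi(\sigma,D)\Big(\frac a\sigma+\frac ah\Big).\tag{6}$$

We claim that

$$\pi(\sigma,D)\lesssim\min\{1,\sigma^2/D\}.\tag{7}$$

The first bound is Lemma A.2(b). It implies the second unless $D$ exceeds a large polylogarithmic multiple of $\sigma$. In that case, w.h.p. every step of this type has $d(S_t,x_0)\ge D/2$ and $V_t(x_0)\lesssim\sigma^2$ at $x_0=\lfloor X_k\rfloor$. Lemma A.2(c) holds for all integers simultaneously, so it applies at $x_0$ and proves (7).

By (7), $\pi\lesssim1$ and $\pi\lesssim\sigma/\sqrt D$. Sum (6) over $D,2D,4D,\dots$ to obtain (i).

We prove (ii) by induction on $j$, for the larger range $|k-n/2|\le(r+1-j)n^{2/3}$. The case $j=0$ holds because $d_0(k)\ge n/3$ w.h.p. For the inductive step, let $w=n^{2^{-(j-1)}}$.

Honest cells are intervals. At a step of type $(\sigma,D)$, the cell therefore contains an interval $J$ of mass $\min(\sigma,D)$ around the live point in the definition. The queried expert lies in $J$ with conditional probability $\min(\sigma,D)/|S_t|$. If she does, her depth before the question is at most $3D$, and w.h.p. her rank differs from $k$ by $\lesssim\sigma\lesssim\sqrt n$. Each expert has just one $j$th label. Summing the inductive hypothesis over these ranks gives

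$$\min(\sigma,D)\,\pi(\sigma,D)\lesssim\sigma D/w,\qquad\text{so}\qquad\pi(\sigma,D)\lesssim\max(\sigma,D)/w.$$

If $D\le\sigma$, this implies $\pi\lesssim\sigma/\sqrt w$. If $D>\sigma$, the same follows by taking the geometric mean with $\sigma^2/D$. Apply (6) with $h=n$ and $D=1,2,4,\dots$, and add $\mathbb P(d_{j-1}(k)<1)\lesssim1/w$. This gives $\mathbb P(d_j(k)\le a)\lesssim a/\sqrt w$. ∎

Starting from $d_0(k)\ge n/3$ and iterating (i) with $h=n$, we obtain, for $\rho\le\eta\le1$,

$$\mathbb P\big(d_{r-1}(k)<D_{r-1}(\eta)/3\big)\lesssim\eta.\tag{8}$$

### A.3 Proof of Theorem 4.2

Put $\beta=\rho$ in the cooperative case and $\beta=1/s$ in the honest case. The claimed error scale is then $\sqrt{s/\beta}\le s$. Let $L=(\log n)^{C_1}$, with $C_1$ large enough to dominate all hidden factors below. Those factors do not depend on $C_1$. Set

$$a=s/L^2,\qquad \varepsilon=\frac1{L\sqrt{\beta s}},\qquad \zeta=\frac{\sqrt{s/\beta}}{L^8}.$$

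Divide $[0,n]$ into equal *bins* of length between $a/20$ and $a/10$. Draw independent fair bits $\xi_I$, and let $\nu_\xi$ have density $1+\varepsilon\xi_I$ on bin $I$. Then draw thresholds as in Section A.2.

Fix a deterministic protocol with integer output $\hat x\in[0,n]$. Let $T$ be its transcript. From now on $S_i$ denotes expert $i$'s final cell, and $M,V$ are the final values of $M_t,V_t$ under $\nu_\xi$. Define the following event on pairs $(\xi,T)$:

$$\mathcal S=\{|M(\hat x)-n/2|\le\zeta,\ V(\hat x)\le\zeta^2\}.$$

On $\mathcal S$, (F1) and Lemma A.2(a) give $|\hat x-X_m|\lesssim\zeta$ w.h.p., where $m=\lceil n/2\rceil$. We show that $\mathbb P(\mathcal S)\le1/2+o(1)$. Steps 1–3 hold for each fixed $\xi$.

A bin is *eligible* if it lies in $[\hat x-2s,\hat x+2s]$ and entirely on one side of $\hat x$. Let $O_I$ be the opposite side, and let $\lambda$ be Lebesgue measure. Let $I^*$ be the first eligible bin maximizing

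$$G(I)=\sum_i\frac{\lambda(S_i\cap I)\,\lambda(S_i\cap O_I)}{\lambda(S_i)^2}.$$

The bin $I^*$ depends only on $T$.

**Step 1: the bin affects the answer.** We show that, on $\mathcal S$, $G(I^*)\ge s/L^6$ except with probability $o(1)$.

We have $D_{r-1}(1/L)\ge s^2/L^2$. Thus (8) and Lemma A.3(i), with $h=s$, give $\mathbb P(d_r^s(k)\le a)\lesssim1/L$. By Markov's inequality, with probability $1-o(1)$ at least $s/L^3$ of the ranks with $|k-m|\le s/L^3$ have $d_r^s(k)>a$. On $\mathcal S$, these experts w.h.p. lie within $a/10$ of $\hat x$.

Call a cell *wide* if, on each side of $\hat x$, it has Lebesgue measure at least $a/4$ in eligible bins. The experts just found have wide cells, since $a/2-a/10-a/10\ge a/4$. Let $Y_1$ count the experts with a wide cell and $|\theta_i-\hat x|\le a/10$.

A wide cell contributes at least $a/(4\lambda(S_i))$ to the sum of $G$ over eligible bins. It contributes at most $2a/(5\lambda(S_i))$ to $\mathbb E[Y_1\mid T]$. Hence that sum is at least $\mathbb E[Y_1\mid T]/2$. Markov's inequality gives $\mathbb E[Y_1\mid T]\ge Y_1/\log n$ with probability $1-o(1)$. There are at most $80L^2$ eligible bins, so the claim follows.

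Now flip $\xi_{I^*}$ while keeping $T$ fixed. Each posterior probability $\mathbb P(\theta_i\le\hat x\mid T)$ moves in the same direction, by

$$\frac{\varepsilon\lambda(S_i\cap I^*)\,\nu(S_i\cap O_{I^*})}{\nu(S_i)\,\nu'(S_i)},$$

where $\nu,\nu'$ are the measures before and after the flip. So $M(\hat x)$ moves by at least $\varepsilon G(I^*)/4>2\zeta$, and the new pair is outside $\mathcal S$.

**Step 2: few cells concentrate on the bin.** Put $q_i(I)=|S_i\cap I|/|S_i|$. We show that, on $\mathcal S$, except with probability $o(1)$,

$$\sum_iq_i(I^*)^2\le L\beta s.\tag{9}$$

The left side is at most $\mathbb E[Y_2\mid T]$, where

$$Y_2=\sum_{i:\,|\theta_i-\hat x|\le2s}\min\{1,s/|S_i|\}.$$

By Markov's inequality, it suffices to prove $\mathbb E[Y_2\mathbb I_{\mathcal S}]\lesssim\beta s$. On $\mathcal S$, w.h.p. all experts in this sum belong to a fixed set of $\lesssim s$ central ranks.

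In the honest case, the last answer retains one whole side of the expert's previous cell. The final cell of the rank-$k$ expert thus has mass at least $d_{r-1}(k)$. Lemma A.3(ii) and dyadic summation give $\mathbb E\min\{1,s/d_{r-1}(k)\}\lesssim1/s$. Summing over ranks gives $\mathbb E[Y_2\mathbb I_{\mathcal S}]\lesssim1=\beta s$.

In the cooperative case, put $D=Z/3$. By (1) and (8), experts of depth below $D$ before their last label contribute $\lesssim\rho s$ in expectation. Experts with $|S_i|>D/4$ contribute $\lesssim s^2/D\lesssim\rho s$.

For the others, call a last-label step $t$ a *probe at $x$* if $d(S_t,x)\ge D/2$ and one child has mass at most $D/4$. Every remaining expert underwent a probe at $\hat x$, because $D-4s\ge D/2$.

Fix an integer $x$, and let $P(x)$ be the sum of $1/|S_t|$ over probes at $x$. At a probe, the larger child $S'$ has $d(S',x)\ge D/4$. For the queried expert, $\mathbb I(\theta_i\in S')\,d(S',x)/|S'|$ therefore has conditional mean at least $D/(4|S_t|)$. These variables sum to at most $V(x)$, because the children are final cells. By (F2), w.h.p. $DP(x)\lesssim1+V(x)$.

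The queried expert lies within $2s$ of $x$ with conditional probability at most $8s/|S_t|$. By (F2) again, the number of such experts is w.h.p.

$$\lesssim1+sP(x)\lesssim1+s(1+V(x))/D.$$

This holds for all integers $x$ simultaneously. At $\hat x$, on $\mathcal S$, it is $\lesssim1+s\delta^2/D\lesssim\rho s$. This proves (9).

**Step 3: the flip is hard to detect.** For $|z|\le1/2$, multiplying the density on a fixed bin $I$ by $1+z$ multiplies the probability of $T$ by

$$R_I(z)=\frac{\prod_i(1+zq_i(I))}{(1+z\bar q(I))^n},\qquad \bar q(I)=\frac{|I|}{|[0,n]|}.$$

This likelihood ratio has mean 1. Put $W_I=\sum_iq_i(I)-n\bar q(I)$. The inequalities $y-y^2\le\log(1+y)\le y$, valid for $|y|\le1/2$, give

$$\log R_I(z)\ge zW_I-z^2\sum_iq_i(I)^2.\tag{10}$$

With probability at least $1-2/n$, we have $R_I(\pm\varepsilon\sqrt L)\le n^2$ for all bins. Inequality (9) says that $\varepsilon^2\sum_iq_i(I^*)^2\le1/L$. When both hold, (10) yields

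$$\varepsilon|W_{I^*}|\le(2\log n+1)/\sqrt L=o(1).$$

Flipping $\xi_{I^*}$ corresponds to $z=\varepsilon$ or $z=-\varepsilon/(1+\varepsilon)$. By (10), it multiplies the probability of $T$ by at least $1-o(1)$.

**Step 4: conclusion.** Since $I^*$ depends only on $T$, the flip is an involution on pairs $(\xi,T)$. After removing probability $o(1)$, it maps $\mathcal S$ into its complement and retains a $1-o(1)$ fraction of each pair's probability. Hence $\mathbb P(\mathcal S^c)\ge1/2-o(1)$.

Condition on a pair outside $\mathcal S$. Let $Y=F(\hat x)-n/2$ have conditional mean $\mu$ and variance $v$. Then $\mathbb EY^2\ge\zeta^2/2\ge1$, and

$$\mathbb EY^4\le8(\mu^4+3v^2+v)\le32(\mathbb EY^2)^2.$$

The Paley–Zygmund inequality gives $|Y|\ge\zeta/2$ with conditional probability at least $1/128$. Therefore

$$\mathbb P\big(|F(\hat x)-n/2|\ge\zeta/2\big)\ge1/256-o(1).\tag{11}$$

Averaging over the seed extends (11) to randomized protocols.

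Finally, run a protocol from Definition 3.1 on the panel $(\lceil\theta_i\rceil)_i$. This preserves honesty and the values of $F$ at integers. An output above $n$ may be replaced by $n$ without increasing its error. By Lemma A.2(a), w.h.p. every grid point holds $\lesssim1$ experts. Since

$$\operatorname{err}(\hat x)\ge|F(\hat x)-n/2|-\big(F(\hat x)-F(\hat x-1)\big),$$

the rank error is at least $\zeta/4$ with probability at least $1/300$. Some fixed panel attains this probability. ∎

### A.4 Proof of Corollary 4.3

For the upper bound, apply Theorem 4.1 with $N=n$ and $\theta_i=\lceil n\tau_i\rceil$, and return $\tau^R=\hat x/n$. If $\operatorname{err}(\hat x)\le E$, then $\hat x$ lies between two rounded order statistics whose ranks are within $E+1$ of $m$. The margin condition gives

$$|\tau^R-\tau^*|\le\frac1n+\kappa\Big(\frac{E+1+\log n}{n}\Big)^{1/\gamma}.$$

For the lower bound, take $\tau_i=\theta_i/n$ with the real thresholds of Section A.3. By (F1), w.h.p. every subinterval of $[0,n]$ of length $y$ holds at least $y/4-O(\log n)$ thresholds. The panel therefore has margin $(1,\kappa)$ for a sufficiently large constant $\kappa$.

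We may assume $\tau^R\in[0,1]$. Round $n\tau^R$ to the nearest integer $\hat x$ and apply (11), which allows Borel questions. On that event, Lemma A.2(a) w.h.p. gives $|\hat x-X_m|\gtrsim\zeta$, so $|\tau^R-\tau^*|\gtrsim\zeta/n$. Discarding the $o(1)$ probability that the margin fails, and averaging, gives the required panel. ∎
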